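# Fractional-Order Sensitivity of Optimal Stopping in Wasserstein Balls, with and without Martingale Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the worst-case value of a discrete-time optimal stopping problem over a ball of small radius $r$ for the classical $p$-Wasserstein distance, a case left open by Sauldubois and Touzi. The costs are Lipschitz. The reference law has a continuous positive density and all moments, and its exercise boundaries are non-degenerate $C^1$ hypersurfaces, with mild conditions on the tails. For any number of dates and assets and any $p>1$, the worst-case value exceeds the nominal one by $\Lambda r^{2p/(2p+1)}+o(r^{2p/(2p+1)})$, where $\Lambda$ is given by an explicit integral over the exercise boundaries. The same holds under a martingale constraint, with a constant determined by a hedging error. Both constants are positive for the Black–Scholes Bermudan put with a positive interest rate, whose first-order sensitivity is therefore infinite. We construct asymptotically optimal randomised exercise rules. When the last boundary contributes to $\Lambda$, non-randomised rules achieve only the order $r^{p/(p+1)}$. For two dates, one asset, $p=2$, smooth data and no martingale constraint, we obtain an expansion to every order in powers of $r^{2/5}$ and compute its first two coefficients.

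**2020 Mathematics Subject Classification:** 60G40, 49Q22, 90C31, 91G20.

## 1 Introduction

Let $X=(X_1,\dots,X_N)$ be a process in $\mathbb R^d$, and let $\ell_t(X_1,\dots,X_t)$ be the cost of stopping it at date $t$. We study the functional
$$g(\nu):=\inf_\tau \mathbb E^\nu[\ell_\tau],$$
and ask how much it can increase when a reference model $\mu$ is replaced by a nearby one. If $-\ell$ is the payoff of a Bermudan option, this is the amount by which the holder may have overvalued the contract. Distributionally Robust Optimisation (DRO) measures it through the supremum $G(r)$ of $g$ over a Wasserstein ball of radius $r$. Such suprema have been studied by duality, as in Blanchet & Murthy [7] and Gao & Kleywegt [12], and by expansion in $r$, which is our approach.

Bartl, Drapeau, Obłój & Wiesel [3] computed $G'(0)$ for static problems. Sauldubois [15] carried the expansion to higher integer powers of $r$, for the classical and the adapted Wasserstein distances. His functionals have smooth linear derivatives and satisfy concavity and non-degeneracy conditions. Optimal stopping lies outside this class, because the optimally stopped cost jumps across the exercise boundary. In an adapted ball the jump is invisible at first order, and Bartl & Wiesel [4] obtained a finite sensitivity. Martingale and marginal constraints were added to the adapted stopping problem by Sauldubois & Touzi [17] and Sauldubois [16]; see also Jiang & Obłój [14] for linear functionals.

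For the classical distance, $g$ is not even continuous; see Backhoff-Veraguas, Bartl, Beiglböck & Eder [2]. Sauldubois & Touzi nevertheless argue that the classical ball is the more relevant one, since the adapted ball imposes causality with respect to the very model that is in doubt. They compute the classical martingale sensitivity of smooth functionals, and leave optimal stopping open [17, Section 3.4].

We solve this problem when the reference model has a continuous density and regular exercise boundaries. Theorem 3.1 gives
$$G(r)=g(\mu)+\Lambda\, r^{\frac{2p}{2p+1}}+o\big(r^{\frac{2p}{2p+1}}\big)$$
with an explicit $\Lambda$, for all $N$, $d$ and $p>1$, with or without the martingale constraint. The exponent comes from a balance of two effects. Spreading the exercise decision over a layer of width $w$ costs $w^2$ under $\mu$. The resulting cost function has a gradient of size $1/w$ on a set of mass $w$, so its exposure to model error is $rw^{-1/p}$. The main work lies in the matching lower bound, since a change of model changes the information available at every date, and must preserve the martingale property exactly. Proposition 3.4 quantifies the loss from not randomising. Theorem 3.5 is the counterpart, for optimal stopping, of the order $n$ expansion of [15], in the unconstrained case with two dates, one asset, $p=2$ and smooth data.

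Several ingredients are known. The use of Hölder's inequality in the upper bound follows [3]. Our estimate of Wasserstein distances combines the interpolation of Dacorogna & Moser [9] with the dynamic formulation of Benamou & Brenier [6]. Randomisation under ambiguity appears in Belomestny & Krätschmer [5] and Delage, Kuhn & Wiesemann [10], and in the Wasserstein robust tests of Xie, Gao & Xie [18]. Boundary terms arise in adversarial classification, which corresponds to $p=\infty$; see García Trillos & Murray [13] and Bungert & Stinson [8]. For $p=2$, our optimal randomisation uses the kernel of Epanechnikov [11]. We know of no earlier identification of the exponent or the constant above.

Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to the Bermudan put. All remaining proofs are in Section 5.

## 2 Notations and definitions

Let $S:=\mathbb R^d$, $N\ge2$ and $\mathbb X:=S^N$, with the Euclidean norm and the canonical process $X$. Fix $p>1$, let $p'$ be its conjugate exponent, and set $q:=2p/(2p-1)<p'$. We write $x^t:=(x_1,\dots,x_t)$. When $t$ is fixed, we split $x=(\xi,y)$ with $\xi=x^t$.

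The distance $\mathbb W_p(\mu,\nu)$ is the infimum of $\mathbb E[|X-X'|^p]^{1/p}$ over all couplings of $\mu$ and $\nu$. The set $\mathrm M$ consists of the laws under which $\mathbb E[X_{t+1}|X^t]=X_t$ for $1\le t<N$. The costs $\ell_t:S^t\to\mathbb R$ are Lipschitz, and stopping times are Borel, take values in $\{1,\dots,N\}$ and refer to the canonical filtration. Define
$$G(r):=\sup_{\mathbb W_p(\mu,\nu)\le r}g(\nu),\qquad G^{\rm M}(r):=\sup_{\nu\in{\rm M},\ \mathbb W_p(\mu,\nu)\le r}g(\nu).$$

A *randomised rule* is a family of Borel maps $\phi_t:S^t\to[0,1]$ with $\phi_N=1$. Here $\phi_t$ is the probability of stopping at $t$ if one has not stopped before. Its cost is $\ell_\phi:=\sum_t\phi_t\prod_{s<t}(1-\phi_s)\,\ell_t$, and $g(\nu)\le\mathbb E^\nu[\ell_\phi]$ for every $\nu$.

The law $\mu$ has a density $\rho$. We write $\rho_t$ for the density of $X^t$, $\rho_\xi:=\rho(\xi,\cdot)/\rho_t(\xi)$ for the conditional density, and $\mu_\xi$, $\mathbb E_\xi$ for the conditional law and expectation. Starting from $\tau_N:=N$, define backwards
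$$R_t:=\ell_t-\ell_{\tau_{t+1}},\qquad D_t(\xi):=\mathbb E_\xi[R_t],\qquad \tau_t:=\begin{cases}t&\text{if }D_t\le0,\\ \tau_{t+1}&\text{otherwise.}\end{cases}$$
Then $\hat\tau:=\tau_1$ is optimal under $\mu$. The gains from trading after date $t$ form the space
$$\mathfrak H_t:=\Big\{\sum_{s=t}^{N-1}h_s(x^s)\cdot(x_{s+1}-x_s):\ h_s\text{ bounded and Borel}\Big\}.$$
A gain is *smooth* if each $h_s$ belongs to $C^1_b$.

Finally, set $\beta(z):=(1-z^2)_+$ and $\omega_p:=\int\beta^p$. Let $k:=\beta^{p-1}/\omega_{p-1}$, with distribution function $\Phi$. Since $\omega_p=\frac{2p}{2p+1}\omega_{p-1}$,
$$\int z^2k(z)\,dz=\frac1{2p+1},\qquad \|k\|_{\mathbb L^{p'}}=\frac{2p}{2p+1}\,\omega_p^{-1/p}.\tag{2.1}$$

## 3 Main results

### 3.1 Leading order of the DRO, with and without the martingale constraint

**Assumption A.** The law $\mu$ has moments of all orders. For some open $O\subset S$, its density is continuous and positive on $O^N$ and vanishes elsewhere. For $t<N$ and compact $K\subset O^t$, the map $y\mapsto\sup_{\xi\in K}(1+|y|)^{p'}\rho(\xi,y)$ is integrable.

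Under this assumption, $D_t$ is defined at every point of $O^t$.

**Assumption B.** There are $w_0>0$ and Lipschitz maps $u_t:S^t\to\mathbb R$, $t<N$, with the following properties.

(i) On $O^t$, $\operatorname{sgn}u_t=\operatorname{sgn}D_t$, and $u_t=D_t$ wherever $|u_t|<w_0$.

(ii) The map $u_t$ is $C^1$ on $\{|u_t|<w_0\}$, and $\nabla_{x_t}u_t\ne0$ on the exercise boundary $\Gamma_t:=\{\xi\in O^t:u_t(\xi)=0\}$.

(iii) With $K$ ranging over the compact subsets of $O^t$,
$$\inf_K\ \limsup_{w\downarrow0}\ \frac1w\,\mathbb E^\mu\big[(1+|X|)^{p'};\ |u_t|\le w,\ X^t\notin K\big]=0 .$$

The map $u_t$ allows $D_t$ to be irregular, or to tend to zero, away from the boundary. We use it to extend $\tau_t$ to all paths. On $\Gamma_t$, with surface measure $d\mathfrak s$, define
$$d\hat\gamma_t:=\frac{\rho_t}{|\nabla u_t|}\,d\mathfrak s,\qquad d\gamma_t:=\mathbf 1_{\{u_s>0\ \forall s<t\}}\,d\hat\gamma_t .$$
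Define also
$$\varsigma_t(\xi):=\|R_t\|_{\mathbb L^{p'}(\mu_\xi)},\qquad a_t:=|\nabla u_t|\,\varsigma_t,\qquad \mathcal I:=\sum_{t<N}\int_{\Gamma_t}a_t^q\,d\gamma_t,\qquad \Lambda:=\Big(\frac{\mathcal I^{\,2p-1}}{2\,\omega_p^2}\Big)^{\frac1{2p+1}} .$$
The quantities $a^{\rm M}_t$, $\mathcal I^{\rm M}$ and $\Lambda^{\rm M}$ are obtained by replacing $\varsigma_t$ with the hedging error
$$\varsigma^{\rm M}_t(\xi):=\inf_{H\in\mathfrak H_t}\|R_t-H\|_{\mathbb L^{p'}(\mu_\xi)} .$$

**Theorem 3.1.** *Let Assumptions A and B hold. Then $\Lambda<\infty$ and*
$$G(r)=g(\mu)+\Lambda\,r^{\frac{2p}{2p+1}}+o\big(r^{\frac{2p}{2p+1}}\big).$$
*If moreover $\mu\in\mathrm M$, then*
$$G^{\rm M}(r)=g(\mu)+\Lambda^{\rm M}\,r^{\frac{2p}{2p+1}}+o\big(r^{\frac{2p}{2p+1}}\big).$$
*In either case, for every $\epsilon>0$ there are maps $b_t\in C^1_b(S^t)$, bounded below by a positive constant, with the following property. For small $r$, the randomised rule*
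$$\phi_t:=\Phi\Big(-\frac{u_t}{w\,b_t}\Big),\qquad w:=r^{\frac p{2p+1}},\tag{3.1}$$
*has expected cost at most $g(\mu)+(\Lambda+\epsilon)w^2$ under every model in the ball, with $\Lambda^{\rm M}$ in place of $\Lambda$ for the martingale ball.*

**Remark 3.2.** The first-order sensitivity is infinite whenever the constant is positive. We have $\Lambda^{\rm M}=0$ exactly when, at $\gamma_t$-almost every point of each boundary, the difference $R_t$ between stopping and continuing can be replicated. The near-worst models constructed in the proof satisfy $d\nu/d\mu=1+O(w)$ uniformly, and agree with $\mu$ outside a compact subset of $O^N$.

**Remark 3.3.** In the martingale case, the proof gives a smooth gain $H$ such that $\ell_\phi+H$ satisfies the bound on the whole unconstrained ball. Hence the upper hedging value $\inf_H\sup_\nu\{g(\nu)+\mathbb E^\nu[H]\}$ considered in [17] has the same expansion as $G^{\rm M}$.

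### 3.2 Non-randomised stopping times

**Proposition 3.4.** *Let Assumptions A and B hold, and suppose that $\int a_{N-1}\,d\gamma_{N-1}>0$. Then there are $c,C>0$ such that, for small $r$,*
$$c\,r^{\frac p{p+1}}\le\inf_\tau\sup_{\mathbb W_p(\mu,\nu)\le r}\mathbb E^\nu[\ell_\tau]-g(\mu)\le C\,r^{\frac p{p+1}} .$$
*The same holds on the martingale ball if $\mu\in\mathrm M$ and $\int a^{\rm M}_{N-1}\,d\gamma_{N-1}>0$.*

For $p=2$, randomisation thus improves the order from $r^{2/3}$ to $r^{4/5}$.

### 3.3 Order $n$ expansion and explicit second term

**Assumption C.** Here $N=2$, $d=1$ and $p=2$.

(i) The costs are bounded and smooth, with bounded derivatives of all orders.

(ii) The density $\rho$ is a positive Schwartz function, and $|\nabla\log\rho|$ has polynomial growth.

(iii) The map $D:=D_1$ has exactly one zero $x^*$, with $D'(x^*)\neq0$, and $\liminf_{|x_1|\to\infty}|D|>0$.

(iv) The variance $\varsigma^2:=\operatorname{Var}(\ell_2\,|\,X_1=x^*)$ is positive.

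For example, this holds for the Gaussian random walk with $\ell_1=-\tanh x_1$ and $\ell_2=\tanh(x_2-x_1)$.

**Theorem 3.5.** *Under Assumption C, there are real numbers $c_2,c_3,\dots$ such that, for every $n\ge2$,*
$$G(r)=g(\mu)+\sum_{i=2}^nc_i\,r^{2i/5}+O\big(r^{2(n+1)/5}\big).$$
*The first two are*
$$c_2=\Big(\tfrac{225}{512}\,\rho_1(x^*)^3\,|D'(x^*)|\,\varsigma^4\Big)^{1/5},$$
$$c_3=\frac5{8c_2}\Big(\mathbb E^\mu\big[|(\nabla\ell)_{\hat\tau}|^2\big]+\operatorname{sgn}D'(x^*)\,\rho_1(x^*)\operatorname{Cov}\big(\ell_2,\partial_{x_1}\ell_2\,\big|\,X_1=x^*\big)\Big).$$

Here $(\nabla\ell)_{\hat\tau}$ equals $\nabla\ell_t$ on $\{\hat\tau=t\}$. There is no term linear in $r$. The gradient norm, which would be the sensitivity of a smooth functional, first appears at order $r^{6/5}$, and it appears squared.

## 4 Illustration: the Bermudan put

Let $d=1$, $O=(0,\infty)$ and $X_t=X_{t-1}\exp(\vartheta Z_t-\vartheta^2/2)$, with $X_0,\vartheta>0$ fixed and independent standard Gaussian variables $Z_t$. Take $\ell_t=-(\mathsf K_t-x_t^+)^+$, where the discounted strikes satisfy $\mathsf K_1>\dots>\mathsf K_N>0$.

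By backward induction, the continuation price $C_t$ is smooth, positive and convex, with $-1<C_t'\le0$ and $C_t(0+)=\mathsf K_{t+1}$. The map $D_t=C_t-(\mathsf K_t-x_t)^+$ is therefore negative near $0$, has a positive derivative on $(0,\mathsf K_t)$, and is positive on $[\mathsf K_t,\infty)$. It has a single zero $x_t^*$. Let $u_t=D_t$ on a small interval around $x_t^*$, extended by constants. This gives B(i) and B(ii).

For $x_t$ in a compact subset of $O$, the transition density into $x_t$ is bounded, and the one out of $x_t$ is dominated by a multiple of a fixed lognormal density. This gives A and B(iii). Since $\ell_N$ is not affine on $O$, we have $\varsigma^{\rm M}_{N-1}>0$. So $\Lambda\ge\Lambda^{\rm M}>0$ for all $N\ge2$ and $p>1$, and Proposition 3.4 applies.

Take $p=2$, so that $\omega_2=16/15$. Let $f_t$ be the density of $X_t$ on $\{\hat\tau\ge t\}$, evaluated at $x_t^*$. The lowest price among martingale models at distance at most $r$ falls short of the Black–Scholes price by
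$$\Big(\frac{225}{512}\Big)^{1/5}\Big(\sum_{t<N}f_t\,D_t'(x_t^*)^{1/3}\,(\varsigma_t^{\rm M})^{4/3}\Big)^{3/5}r^{4/5}+o(r^{4/5}).$$
Here $(\varsigma_t^{\rm M})^2$ is the least mean square error in hedging the remaining option from the boundary point $x_t^*$. For two dates, $\Lambda^{\rm M}/\Lambda=(1-\varrho^2)^{2/5}$, where $\varrho$ is the correlation between $X_2$ and the final payoff, given $X_1=x_1^*$.

## 5 Proofs

In Sections 5.1 to 5.4, Assumptions A and B hold and the two cases are treated together. In the unconstrained case we put $\mathfrak H_t:=\{0\}$, and in the martingale case we drop the superscript $\rm M$. We write $\|\cdot\|_\xi$ for the norm of $\mathbb L^{p'}(\mu_\xi)$. Constants $c,C,L$ do not depend on $w$.

### 5.1 Preliminary lemmas

**Lemma 5.1.** *Fix $t<N$ and $L>0$.*

(i) *Under the measure $\hat\gamma_t(d\xi)\mu_\xi(dy)$, the function $(1+|x|)^{p'}$ is integrable, and $u_v\neq0$ almost everywhere for each $v\ne t$.*

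(ii) *Let $F_w$ be Borel maps with $|F_w|\le C(1+|x|)^{p'}\mathbf 1_{\{|u_t|\le Lw\}}$. Suppose that, for $\hat\gamma_t(d\xi)\mu_\xi(dy)dz$-almost every $(\xi,y,z)$, we have $F_w(\xi_w,y)\to F(\xi,y,z)$ whenever $\xi_w\to\xi$ and $u_t(\xi_w)=wz$. Then*
$$\frac1w\,\mathbb E^\mu[F_w]\longrightarrow\int_{\Gamma_t}\int_{\mathbb R}\mathbb E_\xi[F(\xi,\cdot,z)]\,dz\,\hat\gamma_t(d\xi).$$
*In particular, for $v\neq t$,*
$$\mathbb E^\mu\big[(1+|X|)^{p'};\ |u_t|\le Lw,\ |u_v|\le Lw\big]=o(w).\tag{5.1}$$

(iii) *Let $K\subset O^t$ be compact. Then $|D_t|\ge c|u_t|$ on $K$. For each fixed $x^{t-1}$, the slice of $K\cap\{|u_t|\le Lw\}$ has Lebesgue measure at most $Cw$.*

**Proof.** By B(ii), near a point of $\Gamma_t$ we may replace one coordinate of $x_t$ by $u_t$. In this chart $\Gamma_t$ is a graph over the other coordinates, which include $x^{t-1}$, and the density of $\hat\gamma_t$ in those coordinates is $\rho_t$ times the Jacobian. This gives the bound on slices. It also shows that the slices of $\Gamma_t$ are null, and that the image of $\hat\gamma_t$ under $\xi\mapsto x^{t-1}$ is absolutely continuous. The last two facts give $u_v\ne0$ almost everywhere, for $v>t$ and $v<t$ respectively.

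If $F_w$ is supported in one chart, substitute $u_t=wz$ and use dominated convergence, which Assumption A permits. A partition of unity and B(iii) then give the integrability in (i) and the general case of (ii). By (i), the integrand in (5.1) has limit $F=0$.

For every $\xi\in O^t$, the map $R_t$ is continuous at $(\xi,y)$ for almost every $y\in O^{N-t}$, and it has linear growth. Hence $D_t$ is continuous on $O^t$. The first claim of (iii) follows from B(i) and compactness. ∎

The same argument shows that $\xi\mapsto\|R_t-H\|_\xi$ is continuous for every smooth gain $H$. It also shows that, if $\mu\in\mathrm M$, every $\mu_\xi$ with $\xi\in O^t$ is the law of a martingale started at $\xi_t$.

We next introduce correctors for the martingale constraint. Let $\eta\in C_c^\infty(O)$ and $\eta_0\in C_c^\infty(S)$ be probability densities, with $\eta_0$ even and of small support. For $s<N$, set
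$$\pi_s:=\eta(x_{s+1})\prod_{v>s+1}\eta_0(x_v-x_{v-1}),\qquad \chi_s:=-\sum_{v>s}\nabla_{x_v}\pi_s=-\nabla\eta(x_{s+1})\prod_{v>s+1}\eta_0(x_v-x_{v-1}).$$
Both have compact support in $O^{N-s}$. The martingale defect of a function $f$ at date $s$ is
$$\Delta_s[f](x^s):=\int(x_{s+1}-x_s)\,f\,dx_{s+1}\cdots dx_N .$$
For any $S$-valued map $\varphi$ of $x^s$, direct integration gives
$$\Delta_v[\varphi\cdot\chi_s]=\mathbf 1_{\{v=s\}}\,\varphi .\tag{5.2}$$

Call a Borel function $m$ *neutral at* $\xi\in O^t$ if it is bounded, has compact support in $O^{N-t}$, and satisfies $\int H(\xi,y)m(y)\,dy=0$ for all $H\in\mathfrak H_t$. In the martingale case, this last condition means that $\Delta_s[m]=0$ for all $s\ge t$, with $x^t=\xi$. By (5.2), if $m$ is neutral at $\bar\xi$, then
$$m(\xi,y):=m(y)+\Big(\int m\Big)(\xi_t-\bar\xi_t)\cdot\chi_t(y)\tag{5.3}$$
is neutral at $\xi$ for every $\xi$.

**Lemma 5.2.** *The map $\varsigma_t$ is continuous on $O^t$, and*
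$$\varsigma_t(\xi)=\sup\Big\{\int R_t(\xi,y)m(y)\,dy:\ m\text{ neutral at }\xi,\ \|m/\rho_\xi\|_{\mathbb L^p(\mu_\xi)}\le1\Big\}.$$

**Proof.** By the dual formula for the distance to a subspace, it suffices to show that the functions $m/\rho_\xi$ are dense in the annihilator of $\mathfrak H_t$ in $\mathbb L^p(\mu_\xi)$. This is clear if $\mathfrak H_t=\{0\}$.

In the martingale case, let $Y\in\mathbb L^{p'}(\mu_\xi)$ satisfy $\int Ym=0$ for all neutral $m$. For any bounded $f(y)$ with compact support in $O^{N-t}$, the function $f-\sum_{s\ge t}\Delta_s[f]\cdot\chi_s$ is neutral by (5.2). Fubini's theorem then gives, almost everywhere,
$$Y=\sum_{s\ge t}h_s\cdot(x_{s+1}-x_s),\qquad h_s:=\int Y\chi_s\,dx_{s+1}\cdots dx_N .$$
Conditioning successively on $X^{N-1},X^{N-2},\dots$ shows that each term lies in $\mathbb L^{p'}(\mu_\xi)$. By truncating the $h_s$, we see that $Y$ is in the closure of $\mathfrak H_t$. The Hahn–Banach theorem gives the density.

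The infimum defining $\varsigma_t$ can be restricted to smooth gains, so $\varsigma_t$ is upper semicontinuous. The dual formula and (5.3) show that it is lower semicontinuous. ∎

**Lemma 5.3.** (i) *Let $J$ be a bounded vector field with compact support in $O^N$, whose distributional divergence satisfies $|\operatorname{div}J|\le\epsilon\rho$ with $\epsilon<1$. Then $\rho-\operatorname{div}J$ is the density of a probability measure $\nu$, and*
$$\mathbb W_p(\mu,\nu)\le(1-\epsilon)^{-1/p'}\|J/\rho\|_{\mathbb L^p(\mu)} .$$

(ii) *For every stopping time $\tau$,*
$$\ell_\tau-\ell_{\hat\tau}=\sum_{t<N}\mathbf 1_{\{\tau\ge t\}}\big(\mathbf 1_{\{\tau=t\}}-\mathbf 1_{\{u_t\le0\}}\big)R_t .\tag{5.4}$$

**Proof.** (i) A weakly continuous curve of probability measures $(\mu_\lambda)_{0\le\lambda\le1}$ with finite $p$-th moments that solves the continuity equation with velocity $v_\lambda$ satisfies $\mathbb W_p(\mu_0,\mu_1)\le\int_0^1\|v_\lambda\|_{\mathbb L^p(\mu_\lambda)}d\lambda$; see [1, Theorem 8.3.1]. Apply this to the densities $\rho-\lambda\operatorname{div}J\ge(1-\epsilon)\rho$, with $v_\lambda=J/(\rho-\lambda\operatorname{div}J)$.

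(ii) Let $\tau^{(t)}$ equal $\tau$ on $\{\tau<t\}$ and $\tau_t$ elsewhere. Then $\tau^{(1)}=\hat\tau$ and $\tau^{(N)}=\tau$, and the $t$-th term of the sum is $\ell_{\tau^{(t+1)}}-\ell_{\tau^{(t)}}$. ∎

### 5.2 Proof of Theorem 3.1: the upper bound

Let $w=r^{p/(2p+1)}$, so that $r=w^{2+1/p}$. Since $|\nabla u_t|$ is bounded, Lemma 5.1(i) gives $a_t\in\mathbb L^{p'}(\gamma_t)$. Hence $\mathcal I<\infty$.

Fix maps $b_t\in C_b^1$ bounded below by a positive constant, and smooth gains $H_t\in\mathfrak H_t$, with $H_N=0$. With $\phi_t$ as in (3.1), define
$$\psi_N:=\ell_N,\qquad\psi_t:=\phi_t(\ell_t+H_t)+(1-\phi_t)\psi_{t+1},\qquad \psi:=\psi_1 .$$
For small $w$, $\psi$ is the sum of $\ell_\phi$ and a smooth gain. Thus $g(\nu)\le\mathbb E^\nu[\ell_\phi]=\mathbb E^\nu[\psi]$ for every admissible $\nu$. Moreover $|\psi_t|\le C(1+|x|)$.

**Step (i): the loss under $\mu$.** Averaging (5.4) over the randomisation gives
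$$\mathbb E^\mu[\psi]-g(\mu)=\sum_{t<N}\mathbb E^\mu\Big[\prod_{s<t}(1-\phi_s)\,\big(\phi_t-\mathbf 1_{\{u_t\le0\}}\big)D_t\Big].$$
The $t$-th integrand vanishes unless $|u_t|\le wb_t$, and there $D_t=u_t$. We have $\int(\Phi(-z)-\mathbf 1_{\{z\le0\}})z\,dz=\frac12\int z^2k$. So Lemma 5.1 and (2.1) yield
$$\frac{\mathbb E^\mu[\psi]-g(\mu)}{w^2}\longrightarrow\frac1{2(2p+1)}\sum_t\int b_t^2\,d\gamma_t .\tag{5.5}$$

**Step (ii): the effect of transport.** Let $X\sim\mu$ and $X'\sim\nu$ satisfy $\mathbb E|X'-X|^p\le r^p$. Put $\delta:=w^{1+1/(2p')}$ and $A:=\{|X'-X|>\delta\}$. Then $\mathbb P(A)\le w^{(p+3)/2}$, and this exponent exceeds $2$. Since $X$ has all moments and $r=o(w^2)$, Hölder's inequality gives
$$\mathbb E\big[|\psi(X')-\psi(X)|;A\big]\le C\,\mathbb E\big[1+|X|+|X'-X|;A\big]=o(w^2).$$

For the complement of $A$, differentiate the recursion. Almost everywhere, $|\nabla\psi|\le C(1+|x|)+w^{-1}\sum_tZ_t$, where
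$$Z_t:=\prod_{s<t}(1-\phi_s)\;k\Big(\frac{u_t}{wb_t}\Big)\frac{|\nabla u_t|}{b_t}\,\big|\ell_t+H_t-\psi_{t+1}\big| .$$
Let $\bar Z_t(x)$ be the supremum of $Z_t$ on the ball of centre $x$ and radius $\delta$. Since $\delta=o(w)$, we have $\bar Z_t\le C(1+|x|)\mathbf 1_{\{|u_t|\le Lw\}}$.

Near a point where $u_v\neq0$ for all $v\neq t$, we have $\phi_v=\mathbf 1_{\{u_v\le0\}}$ for $v\ne t$ and small $w$. There $\psi_{t+1}=\ell_{\tau_{t+1}}+H_{\tau_{t+1}}$. Lemma 5.1 therefore gives
$$\frac1w\,\mathbb E^\mu[\bar Z_t^{p'}]\longrightarrow\|k\|_{\mathbb L^{p'}}^{p'}\int b_t^{1-p'}\tilde a_t^{\,p'}d\gamma_t,\qquad\tilde a_t(\xi):=|\nabla u_t|\,\|R_t+H_t-H_{\tau_{t+1}}\|_\xi .$$
By (5.1), overlaps between different layers are negligible. Hölder's inequality and the identity $r\,w^{-1}w^{1/p'}=w^2$ now give, uniformly over the unconstrained ball,
$$\mathbb E^\nu[\psi]-\mathbb E^\mu[\psi]\le w^2\,\|k\|_{\mathbb L^{p'}}\Big(\sum_t\int b_t^{1-p'}\tilde a_t^{\,p'}d\gamma_t\Big)^{1/p'}+o(w^2).\tag{5.6}$$

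**Step (iii): choice of the hedges.** We choose the $H_t$ backwards so that $\tilde a_t$ is arbitrarily close to $a_t$ in $\mathbb L^{p'}(\gamma_t)$. By Lemma 5.2, a gain that is nearly optimal at one point $\xi$ remains so nearby. Cover a large compact subset of $\Gamma_t$ by finitely many such neighbourhoods, patch the gains along a Borel partition, and use the zero gain elsewhere. This gives $H\in\mathfrak H_t$ with $|\nabla u_t|\,\|R_t-H\|_\xi$ close to $a_t$ in $\mathbb L^{p'}(\gamma_t)$.

Once the later hedges are fixed, $H_{\tau_{t+1}}-H$ belongs to $\mathfrak H_t$. Let $H_t$ be a smooth gain close to it in $\mathbb L^{p'}(\gamma_t(d\xi)\mu_\xi(dy))$. Such a gain exists by Lemma 5.1(i) and dominated convergence.

**Step (iv): choice of the widths.** Fix $\lambda>0$. Approximate $\lambda\,((a_t\vee n^{-1})\wedge n)^{q/2}$, boundedly and $\gamma_t$-almost everywhere, by maps $b_t\in C_b^1$ with a common positive lower bound. Then let $n\to\infty$. Note that $p'+(1-p')q/2=q$. By (2.1) and dominated convergence, the sum of the coefficients of $w^2$ in (5.5) and (5.6) can be made arbitrarily close to
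$$\frac1{2p+1}\Big(\frac{\lambda^2\mathcal I}2+2p\,(\lambda\omega_p)^{-1/p}\,\mathcal I^{1/p'}\Big).$$
This vanishes if $\mathcal I=0$. Otherwise take $\lambda^2=2\Lambda/\mathcal I$. Then $\lambda^2\mathcal I/2$ and $(\lambda\omega_p)^{-1/p}\mathcal I^{1/p'}$ both equal $\Lambda$, so the expression equals $\Lambda$. This proves the upper bound, the claim about (3.1), and the bound in Remark 3.3. ∎

### 5.3 Proof of Theorem 3.1: the lower bound

We may assume that $\mathcal I>0$. We construct a model under which stopping and continuing are almost equivalent in a layer around each boundary, so that $\hat\tau$ remains almost optimal.

Let $\Gamma_t^+$ be the relatively open subset of $\Gamma_t$ on which $a_t>0$ and $u_s>0$ for all $s<t$. Fix $0<\lambda<\Lambda/\mathcal I$ and cut-offs $\zeta_t\in C_c(\Gamma_t^+;[0,1])$. Set $e_t:=\lambda\zeta_ta_t^q$, and read $e_t/a_t$ as $0$ outside $\Gamma_t^+$. Since $q(p+\frac12)-p=q$,
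$$\omega_p\sum_t\int\sqrt{2e_t}\,(e_t/a_t)^p\,d\hat\gamma_t\le\sqrt2\,\omega_p\,\lambda^{p+1/2}\,\mathcal I<1 .\tag{5.7}$$

**Step (i): the flux.** For a field $j(\xi,y)$ with values in $S^t$, define
$$\mathsf e[j](\xi):=-\frac{\nabla u_t(\xi)}{\rho_t(\xi)}\cdot\int R_t\,j\,dy,\qquad \mathsf n[j](\xi):=\|j(\xi,\cdot)/\rho(\xi,\cdot)\|_{\mathbb L^p(\mu_\xi)} .$$
Fix $\epsilon>0$. We claim that there is a bounded field $j_t$, with compact support in $O^N$ and smooth in $\xi$ with bounded derivatives, whose components are neutral at every $\xi$, and such that
$$|\mathsf e[j_t]-e_t|\le\epsilon,\qquad \mathsf n[j_t]\le e_t/a_t+\epsilon\qquad\text{on }\Gamma_t .\tag{5.8}$$

Indeed, for $\bar\xi$ in the support of $e_t$, take $m$ nearly optimal in Lemma 5.2 and extend it by (5.3). The field
$$-\Big(\rho_t\,\frac{e_t}{a_t}\,\frac{\nabla u_t}{|\nabla u_t|}\Big)(\bar\xi)\ m(\xi,y)$$
satisfies (5.8) strictly at $\bar\xi$, and hence nearby by continuity. The conditions (5.8) are convex in $j$, and the zero field satisfies them outside the support of $e_t$. A smooth partition of unity in $\xi$ proves the claim.

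Choose $b_t\in C_b^1$, bounded below by a positive constant, with $0\le b_t-\sqrt{2(e_t+\epsilon)}\le\epsilon$ on $\Gamma_t$. Set
$$J_t:=w^2\,\beta\Big(\frac{u_t}{wb_t}\Big)\,j_t,\qquad \sigma_t:=-\operatorname{div}_\xi J_t .$$
We view $J_t$ as a field on $\mathbb X$ with no $y$-component. It is Lipschitz in $\xi$, and
$$\sigma_t=\Big(\frac{2u_t}{b_t^2}\,\nabla u_t\cdot j_t+O(w^2)\Big)\mathbf 1_{\{|u_t|<wb_t\}} .\tag{5.9}$$
In particular $\sigma_t=O(w)$. Put $J:=\sum_tJ_t$ and $\sigma:=\sum_t\sigma_t$. From here to the end of this subsection, all perturbations are supported in compact subsets of $O^N$ or $O^s$ that do not depend on $w$, and $O(\cdot)$ bounds on functions are uniform.

**Step (ii): restoring the martingale property.** In the unconstrained case let $\sigma':=0$ and $J':=0$. In the martingale case let $\sigma':=-\sum_s\Delta_s[\sigma]\cdot\chi_s$. By (5.2), $\Delta_s[\sigma+\sigma']=0$ for all $s$. We claim that
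$$\sigma'=O(w^2),\qquad \sigma'=-\operatorname{div}J'\quad\text{with }J'=O(w^3).\tag{5.10}$$
It suffices to show that each component of $\Delta_s[\sigma_t]$ is $O(w^2)$ and has the form $\operatorname{div}_{x^s}F+f$ with $F,f=O(w^3)$. Indeed, its product with a component of $\chi_s$ is then the divergence of a field of size $O(w^3)$, because $\chi_s=-\sum_{v>s}\nabla_{x_v}\pi_s$. There are three cases.

*Case $s>t$.* Neutrality gives $\Delta_s[\sigma_t]=0$.

*Case $s<t$.* By Lemma 5.1(iii), integration in $x_t$ gains a factor $w$. Hence $\Delta_s[\sigma_t]=O(w^2)$. Integrating by parts expresses it as the $x^s$-divergence of an integral of $(x_{s+1}-x_s)\otimes J_t$, plus integrals of components of $J_t$. These integrals include the variable $x_t$, so they are $O(w^3)$.

*Case $s=t$.* Neutrality gives $\int(x_{t+1}-x_t)\otimes J_t\,dy=0$. Taking the $\xi$-divergence, we get $\Delta_t[\sigma_t]=-\int J_t^{(t)}dy$, where $J_t^{(t)}$ is the $x_t$-block of $J_t$. This is $O(w^2)$ and is supported in the layer. By a partition of unity, it suffices to treat a scalar piece $\varphi$ supported inside a box on which $|\partial_iu_t|\ge c$ for some coordinate $i$. Its primitive $P$ in that coordinate is $O(w^3)$. If $\zeta$ is a fixed smooth cut-off in the box, equal to $1$ on the support of $\varphi$, then $\varphi=\partial_i(\zeta P)-P\,\partial_i\zeta$.

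This proves (5.10). For small $w$, let $\nu$ be the probability measure with density $\rho+\sigma+\sigma'$. In the martingale case, $\nu\in\mathrm M$.

**Step (iii): the distance.** By Lemma 5.1 and (5.1),
$$w^{-(2p+1)}\,\mathbb E^\mu\big[|J/\rho|^p\big]\longrightarrow\omega_p\sum_t\int b_t\,\mathsf n[j_t]^p\,d\hat\gamma_t .$$
By (5.7), (5.8) and the finiteness of $\hat\gamma_t$, this limit is less than $1$ for small $\epsilon$. The field $J'$ contributes $O(w^3)=o(r)$ to the $\mathbb L^p$ norm. Lemma 5.3(i) gives $\mathbb W_p(\mu,\nu)\le r$ for small $r$.

**Step (iv): the cost of $\hat\tau$.** Apply Lemma 5.1 to $\ell_{\hat\tau}\sigma_t/(w\rho)$. At almost every point of $\Gamma_t\times O^{N-t}$, the limit of $\ell_{\hat\tau}$ is the sum of a term that does not depend on $z$ and of
$$\mathbf 1_{\{u_s>0\ \forall s<t\}}\,\mathbf 1_{\{z\le0\}}\,R_t .$$
The first term contributes nothing, since the limit of $\sigma_t/w$ is odd in $z$ by (5.9). Since $\int_{-b}^02z\,b^{-2}dz=-1$, we obtain
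$$w^{-2}\int\ell_{\hat\tau}\,\sigma_t\,dx\longrightarrow\int\mathsf e[j_t]\,d\gamma_t .$$
By (5.10), $w^{-2}\sigma'$ is bounded and tends to zero in the sense of distributions. It therefore tends to zero against every locally integrable function. Thus
$$\mathbb E^\nu[\ell_{\hat\tau}]=g(\mu)+w^2\sum_t\int\mathsf e[j_t]\,d\gamma_t+o(w^2).\tag{5.11}$$

**Step (v): no stopping time does noticeably better.** Set
$$\Theta_t(\xi):=\rho_tD_t+\int R_t\,(\sigma+\sigma')\,dy .$$
The coefficient of $R_t$ in (5.4) depends only on $x^t$. It lies in $\{0,1\}$ when $u_t>0$, and in $\{-1,0\}$ otherwise. Hence
$$g(\nu)\ge\mathbb E^\nu[\ell_{\hat\tau}]-\sum_t\int\big(\operatorname{sgn}(u_t)\,\Theta_t\big)^-d\xi .\tag{5.12}$$

The difference $\Theta_t-\rho_tD_t$ is $O(w)$ and is supported in a fixed compact set $K$. By Lemma 5.1(iii), the integrand in (5.12) vanishes outside $K\cap\{|u_t|\le Lw\}$ for some $L$. This set has measure $O(w)$. On it, the terms $\sigma_v$ with $v\neq t$ contribute $O(w)\,o(w)$ to the integral, by (5.1). The term $\sigma'$ and the remainder in (5.9) contribute $O(w^3)$. What is left of $\operatorname{sgn}(u_t)\Theta_t$ is
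$$\rho_t\,|u_t|\Big(1-\frac{2\,\mathsf e[j_t]}{b_t^2}\mathbf 1_{\{|u_t|<wb_t\}}\Big).$$
Since $2\mathsf e[j_t]\le b_t^2$ on $\Gamma_t$, continuity bounds this from below by $-o(w)$. The sum in (5.12) is therefore $o(w^2)$.

Combine (5.8), (5.11) and (5.12), and let $\epsilon\to0$. This gives
$$\liminf_{r\to0}\frac{G(r)-g(\mu)}{w^2}\ge\lambda\sum_t\int\zeta_t\,a_t^q\,d\gamma_t .$$
Letting $\zeta_t\uparrow1$ on $\Gamma_t^+$ and $\lambda\uparrow\Lambda/\mathcal I$ completes the proof. ∎

### 5.4 Proof of Proposition 3.4

**Step (i): the upper bound.** We use $\hat\tau$. If $\hat\tau(x')\ne\hat\tau(x)$, then $|u_t(x)|\le C|x'-x|$ for some $t$. Hence, for every $\delta>0$,
$$|\ell_{\hat\tau}(x')-\ell_{\hat\tau}(x)|\le C|x'-x|+C(1+|x|)\sum_t\Big(\mathbf 1_{\{|u_t|\le\delta\}}+\frac{|x'-x|}{|u_t|}\mathbf 1_{\{|u_t|>\delta\}}\Big),$$
with $u_t$ evaluated at $x$. Lemma 5.1 gives $\mathbb E^\mu[(1+|X|)^{p'};|u_t|\le\delta]\le C\delta$. Dyadic summation then gives
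$$\mathbb E^\mu\big[(1+|X|)^{p'}|u_t|^{-p'};\ |u_t|>\delta\big]\le C\delta^{1-p'}.$$
By Hölder's inequality, the excess cost is at most $C(r+\delta+r\delta^{-1/p})$. Take $\delta=r^{p/(p+1)}$.

**Step (ii): the lower bound.** Let $t=N-1$ and $\bar\xi\in\Gamma_t^+$. Since $\mathbb E_{\bar\xi}[R_t]=0$ and $\varsigma_t(\bar\xi)>0$, the map $\ell_N(\bar\xi,\cdot)$ is not constant on $O$. In the martingale case it is not affine. So there is a bounded $m$, with compact support in $O$, such that $\int m=0$ and $\int\ell_N(\bar\xi,y)m(y)\,dy>0$. In the martingale case we can also require $\int y\,m(y)\,dy=0$.

Choose a small closed ball $Q\subset O^t$ around $\bar\xi$ on which $\int\ell_Nm\,dy\ge c$ and $u_s>0$ for all $s<t$. Rescale $m$ so that $|m|\le\rho$ on $Q\times O$. By B(ii), there are a closed ball $Q_0\subset Q\cap\{u_t<0\}$ and a vector $\mathbf v$, with only an $x_t$-component, such that $Q_1:=Q_0+\mathbf v\subset Q\cap\{u_t>0\}$.

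Any stopping time $\tau$ is a function of $\xi=x^{N-1}$. By (5.4) and Lemma 5.1(iii),
$$\mathbb E^\mu[\ell_\tau]-g(\mu)\ge c\,\big|\{\tau\ne\hat\tau\}\cap(Q_0\cup Q_1)\big| .$$
If this set has measure at least $|Q_0|/2$, we are done. Otherwise $\tau(\xi)=N-1$ and $\tau(\xi+\mathbf v)=N$ for at least half of the points $\xi\in Q_0$.

Along each segment from such a $\xi$ to $\xi+\mathbf v$, we have $\tau\ge N-1$, because this event depends only on $x^{N-2}$. Divide the segment into $n$ equal steps. On one of them, $\tau$ passes from $N-1$ to $N$. Hence there is a set $F$ of measure $|Q_0|/(2n)$ such that $F$ and $F':=F+\mathbf v/n$ lie in $Q$, with $\tau=N-1$ on $F$ and $\tau=N$ on $F'$.

Let $\nu$ have density $\rho+(\mathbf 1_{F'}-\mathbf 1_F)(\xi)\,m(y)$. It is a probability measure, and it belongs to $\mathrm M$ in the martingale case. It is obtained from $\mu$ by moving $\mathbf 1_Fm^+$ by $\mathbf v/n$ and $\mathbf 1_{F'}m^-$ by $-\mathbf v/n$. Therefore $\mathbb W_p(\mu,\nu)^p\le Cn^{-p-1}$. On the other hand,
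$$\mathbb E^\nu[\ell_\tau]-\mathbb E^\mu[\ell_\tau]=\int_{F'}\int\ell_N\,m\,dy\,d\xi\ge\frac cn .$$
The constants do not depend on $\tau$. Take $n$ of order $r^{-p/(p+1)}$. ∎

### 5.5 Proof of Theorem 3.5

After a translation and a reflection in $x_1$, we may assume that $x^*=0$ and $\kappa:=-D'(0)>0$. Write $R:=\ell_1-\ell_2$. In this proof $w$ is a free small parameter, and $O(w^\infty)$ means $O(w^n)$ for every $n$.

**Step (i): a dual bound.** Fix $L$ large. A *profile* is a $C^{1,1}$ map $\Psi:\mathbb R\to[0,1]$ with $|\Psi''|\le L$, equal to $0$ on $(-\infty,-L]$ and to $1$ on $[L,\infty)$. Let $\psi:=\ell_2+\Psi(x_1/w)R$, which is the cost of a randomised rule. Set
$$\mathcal V(w,\Psi):=\mathbb E^\mu\Big[\sup_{x'}\Big\{\psi(x')-\frac{|x'-X|^2}{2w^3}\Big\}\Big].$$
Since $g(\nu)\le\mathbb E^\nu[\psi]$, we have, for all $r$,
$$G(r)\le\mathcal V(w,\Psi)+\frac{r^2}{2w^3}.\tag{5.13}$$

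Note that $w^3\nabla^2\psi=O(w)$. For $0<\lambda\le w^3$, the map $T_\lambda:=\mathrm{Id}-\lambda\nabla\psi$ is therefore a bi-Lipschitz bijection, and $T_\lambda^{-1}(x)$ is the unique maximiser of $\psi(x')-|x'-x|^2/(2\lambda)$. The law of $T_\lambda^{-1}(X)$ under $\mu$ has density
$$\rho^\lambda:=\rho(T_\lambda)\det\nabla T_\lambda .$$

**Step (ii): the indifference equation.** We look for $\Psi$ such that $\Theta(x_1):=\int R\,\rho^{w^3}dx_2$ vanishes wherever $0<\Psi(x_1/w)<1$. At $x_1=wz$, with $\mathbf e:=(1,0)$,
$$w^3\nabla\psi=w^2\Psi'R\,\mathbf e+w^3(\nabla\ell_2+\Psi\nabla R),$$
$$w^3\nabla^2\psi=w\Psi''R\,\mathbf e\otimes\mathbf e+w^2\Psi'(\mathbf e\otimes\nabla R+\nabla R\otimes\mathbf e)+w^3(\nabla^2\ell_2+\Psi\nabla^2R).$$
Thus $\Theta(wz)$ is a smooth function of $(w,z,\Psi,\Psi',\Psi'')$, for $w$ near $0$ and of either sign. It is affine in $\Psi''$ and vanishes at $w=0$. After division by $w$ it is still smooth, and its value at $w=0$ is $-\rho_1(0)(\kappa z+\varsigma^2\Psi'')$. On bounded sets and for small $w$, the equation $\Theta=0$ therefore reads
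$$\Psi''=f(w,z,\Psi,\Psi'),\qquad f\text{ smooth},\qquad f(0,z,\cdot,\cdot)=-\kappa z/\varsigma^2 .$$

Solve it with $\Psi(z_-)=\Psi'(z_-)=0$, and impose $\Psi'(z_+)=0$ and $\Psi(z_+)=1$, with $z_\pm$ unknown. At $w=0$, a solution is
$$z_\pm=\pm z_0,\qquad z_0^3=\frac{3\varsigma^2}{2\kappa},\qquad\Psi_0(z)=\Phi(z/z_0).$$
At this point, the Jacobian determinant of $(z_-,z_+)\mapsto(\Psi'(z_+),\Psi(z_+))$ is $-2\kappa^2z_0^3/\varsigma^4\neq0$. The implicit function theorem gives $z_\pm(w)$ and $\Psi_w$, smooth in $w$.

On $[z_-,z_+]$ we have $\Psi_w'''\to-\kappa/\varsigma^2$ uniformly. So $\Psi_w'$ is strictly concave, and hence positive inside the interval. Extended by $0$ and $1$, $\Psi_w$ is a profile.

**Step (iii): an approximate saddle point.** Take $\Psi=\Psi_w$, let $\nu_w$ have density $\rho^{w^3}$, and define
$$U(w):=\mathbb E^{\nu_w}[\psi],\qquad E(w):=w\,\mathbb E^{\nu_w}[|\nabla\psi|^2],\qquad r(w)^2:=w^5E(w).$$
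The coupling given by $T_{w^3}$ shows that $\mathbb W_2(\mu,\nu_w)\le r(w)$. It also shows that $U(w)=\mathcal V(w,\Psi_w)+r(w)^2/(2w^3)$. By (5.13),
$$g(\nu_w)\le G(r(w))\le U(w).$$

The gap between the two ends is
$$U(w)-g(\nu_w)=\int\big(\Psi_w(x_1/w)\,\Theta+\Theta^-\big)dx_1 ,$$
and the integrand vanishes on the layer $[wz_-,wz_+]$. Outside the layer, $T_{w^3}-\mathrm{Id}$ and its derivative are $O(w^3)$. Choose $\alpha\ge1$ with $|\nabla\log\rho|\le C(1+|x|)^\alpha$. Then, outside the layer, $|\rho^{w^3}/\rho-1|\le Cw^2$ for $|x|\le w^{-1/\alpha}$. The region $|x|>w^{-1/\alpha}$ has mass $O(w^\infty)$ under both laws. Consequently
$$|\Theta-\rho_1D|\le Cw^2\rho_1+\theta\quad\text{outside the layer},\qquad\text{with }\theta\ge0,\ \int\theta=O(w^\infty).$$
By C(iii), $D\ge cw$ to the left of the layer and $D\le-cw$ to its right. The integrand of the gap is thus at most $\theta$, and
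$$G(r(w))=U(w)+O(w^\infty).\tag{5.14}$$

Split the integrals defining $U$ and $E$ at $x_1=wz_\pm(w)$, and substitute $x_1=wz$ in the middle part. By C(i) and C(ii), each part is smooth in $w$ up to $w=0$. Moreover,
$$E(0)=\rho_1(0)\varsigma^2\int(\Psi_0')^2=\tfrac25\rho_1(0)\kappa z_0^2>0 .$$
So $r^{2/5}=wE(w)^{1/5}$ can be inverted smoothly near $0$. By (5.14), $G(r)$ is a smooth function of $r^{2/5}$ up to an error $O(r^n)$ for every $n$. Taylor's formula gives an expansion to every order. It remains to identify its first terms.

**Step (iv): the coefficients.** Differentiating the supremum in Step (i) with respect to $\lambda$ gives
$$\mathcal V(w,\Psi)=\mathbb E^\mu[\psi]+\frac12\int_0^{w^3}\!\!\int|\nabla\psi|^2\rho^\lambda\,dx\,d\lambda .$$
Uniformly over profiles, $\rho^\lambda=\rho\,(1-\lambda w^{-2}\Psi''R)+O(w^2)(1+|x|)^{-3}$. Since $\int(\Psi')^2\Psi''=0$, replacing $\rho^\lambda$ by $\rho$ changes $\mathcal V$ by $O(w^4)$. Expanding at $x_1=0$ then gives
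$$\mathcal V(w,\Psi)=g(\mu)+w^2\mathcal A(\Psi)+w^3\mathcal B(\Psi)+O(w^4),$$
where
$$\mathcal A(\Psi)=\rho_1(0)\int\Big(-\kappa z\,(\Psi-\mathbf 1_{\{z>0\}})+\frac{\varsigma^2}2(\Psi')^2\Big)dz,$$
$$\mathcal B(\Psi)=v_3+\frac{(\rho_1D)''(0)}2\int z^2(\Psi-\mathbf 1_{\{z>0\}})\,dz+\frac{(\rho_1\mathbb E_{x_1}[R^2])'(0)}2\int z(\Psi')^2dz,$$
$$v_3=\tfrac12\,\mathbb E^\mu\big[|(\nabla\ell)_{\hat\tau}|^2\big]+\rho_1(0)\,\mathbb E_0\big[R\,(\partial_{x_1}\ell_2+\tfrac12\partial_{x_1}R)\big].$$
The last term of $v_3$ is the cross term in $|\nabla\psi|^2$, computed with $\int\Psi'=1$ and $\int\Psi\Psi'=\frac12$. Since $\mathbb E_0[R]=0$, it equals $-\frac12\rho_1(0)\operatorname{Cov}(\ell_2,\partial_{x_1}\ell_2\,|\,X_1=0)$.

By symmetry $\mathcal B(\Psi_0)=v_3$, and so $\mathcal B(\Psi_w)\to v_3$. By convexity and integration by parts,
$$\mathcal A(\Psi)-\mathcal A(\Psi_0)\ge-\rho_1(0)\,\kappa\int_{|z|>z_0}z\,(\Psi-\Psi_0)\,dz\ge0,\qquad v_2:=\mathcal A(\Psi_0)=\tfrac3{10}\rho_1(0)\kappa z_0^2 .$$

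The minimum over $w$ of $v_2w^2+r^2/(2w^3)$ is $c_2r^{4/5}$, with $c_2$ as in the statement. It is attained at the point $w_*$ given by
$$w_*^5=\frac{3r^2}{4v_2},\qquad\text{equivalently}\qquad w_*^3=\frac5{4c_2}\,r^{6/5}.$$
Applying (5.13) with $(w_*,\Psi_0)$ gives
$$G(r)\le g(\mu)+c_2r^{4/5}+v_3w_*^3+o(r^{6/5}).$$
Conversely, let $w$ solve $r(w)=r$. Since $E(0)=4v_2/3$, we have $w/w_*\to1$. Then (5.14) and $\mathcal A(\Psi_w)\ge v_2$ give the reverse inequality. Hence there is no term in $r^{2/5}$, the coefficient of $r^{4/5}$ is $c_2$, and $c_3=5v_3/(4c_2)$. ∎
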